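# Certifying the Density-friendly Graph Decomposition via Frank-Wolfe Takes Θ(n^{7/2}) Iterations in the Worst Case

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The locally-dense decomposition arranges the nodes of a graph in layers of decreasing density. Danisch, Chan and Sozio [WWW 2017] compute it by running the Frank-Wolfe algorithm, certifying candidate sets with a stability test, and leaving the remaining work to a maximum-flow algorithm. We ask how many iterations are needed before the test certifies the whole decomposition by itself.

For simple graphs with $n$ nodes, the worst-case answer is $\Theta(n^{7/2})$. The nodes are already sorted correctly after $n^3$ iterations. The extra factor $\sqrt n$ comes from early mistakes that survive in the running average, and it disappears if the first half of the run is discarded.

The upper bounds rest on a sharp error estimate. If all non-loop edges have weight at most $1$, then after $t$ iterations the load of every node is within $2(n-1)/(t+2)$ of its limit. For simple graphs of maximum degree $\Delta$, with $n,\Delta,t$ above an absolute constant, we show that the worst-case Euclidean error is $\Theta(\sqrt n\cdot\min\{\Delta/\sqrt t,\ n/t\})$. We also obtain explicit $1/t$ bounds for the asynchronous iteration, for Greedy++ and for greedy tree packing.

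## 1. INTRODUCTION

The locally-dense decomposition of Tatti and Gionis [16] is a chain of nested subgraphs that starts at the maximal densest subgraph. Danisch, Chan and Sozio [9] computed it on graphs with billions of edges. In their Frank-Wolfe iteration, every edge repeatedly shifts weight towards its less loaded endpoint. The loads converge to a vector whose level sets form the decomposition.

A distinctive part of their method is the passage from approximate loads to exact sets. Candidates are read off the sorted loads, and a *stability test* proves some of them to be locally dense. Maximum flows then find the sets that were missed. The analysis in [9] shows that the test is sound, but it does not say when the test succeeds. It bounds the Euclidean error after $t$ iterations by $O(\sqrt{\Delta m/t})$ on a simple graph with $m$ edges. Since two layers can differ in density by $O(1/n^2)$, this guarantees even the correct order of the nodes only after about $\Delta mn^4$ iterations, which can be as large as $n^7$.

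In this work we determine when the test succeeds. All our results hold however ties are broken.

- **Certification.** On a simple graph with $n$ nodes, every locally-dense set is found and certified at every iteration $t\ge 2n^{7/2}$ (Theorem 4.5). For every large $n$, there is a simple graph on which this happens at *no* iteration $t\le cn^{7/2}$, where $c>0$ is an absolute constant (Theorem 5.2).
- **Sorting.** On a simple graph, the loads separate all layers from iteration $n^3$ onwards, and this exponent is also optimal. Testing the average of the second half of the run certifies the decomposition after $2n^3$ iterations (Theorem 4.6).
- **Error.** If all non-loop edges have weight at most $\kappa$, every load has error at most $2\kappa(n-1)/(t+2)$ (Theorem 4.2). The constant $2$ is optimal. For simple graphs and large enough $n,\Delta,t$, the worst-case Euclidean error is $\Theta(\sqrt n\min\{\Delta/\sqrt t,n/t\})$ (Theorem 5.4). Thus the rate of [9] is tight until $t\approx(n/\Delta)^2$, and not afterwards.

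These are worst-case results about the method of [9]. We do not claim a faster algorithm for the decomposition problem.

**Related work.** The limiting load vector is the minimum-norm base studied by Fujishige [11]. It can be computed with maximum flows, which take almost-linear time for polynomially bounded integer weights [7]. It can also be approximated by accelerated gradient or coordinate methods [13, 15]. For the simpler greedy iterations, the explicit worst-case bounds we know of decay like $1/\sqrt t$, up to logarithms. This applies to Frank-Wolfe [9, 14], to Greedy++ [5, 6, 14] and to greedy tree packing [14, 17].

The closest results with error $O(1/t)$ concern general polytopes. Bach [3] and Wirth, Kerdreux and Pokutta [18] obtain this rate for Frank-Wolfe with preset step sizes under strict complementarity, with bounds that depend on the position of the optimum. That hypothesis can fail for graphs. Herding is a form of Frank-Wolfe [4] in which the target lies in the polytope. There the rate $1/t$ follows from boundedness theorems for perceptrons and error diffusion [1, 12], with a constant that depends on the polytope. Our question needs the exact dependence of the constant on $n$.

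Our invariant comes from the carpool problem. Ajtai et al. [2] bound the unfairness of the greedy carpool rule by writing each imbalance as a sum of bounded pairwise debts; see also [8]. Lemma 4.1 adapts this idea to simultaneous and slightly misinformed moves. Our observation is that Frank-Wolfe makes such moves relative to an optimal solution that it does not know.

Section 2 fixes notation and Section 3 describes the algorithms. Section 4 proves the upper bounds and Section 5 proves the lower bounds.

## 2. PRELIMINARIES

Let $G=(V,E,w)$ have $n\ge2$ nodes and positive edge weights. Loops are allowed, and parallel edges are merged. Let $\kappa>0$ be an upper bound on the weights of the non-loop edges. When the weights are integers, we take $\kappa$ to be an integer. A *simple* graph has unit weights and no loops, and then $\kappa=1$. We write $x(S)=\sum_{v\in S}x(v)$, and $E(S)$ for the set of edges contained in $S$.

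A vector $\alpha\in\mathcal D(G)$ divides each weight $w_e$ into nonnegative shares $\alpha^e_u$, $u\in e$. It induces the *loads* $r(u)=\sum_{e\ni u}\alpha^e_u$.

The exact decomposition is the chain $\emptyset=B_0\subsetneq B_1\subsetneq\dots\subsetneq B_k=V$ in which $B_i$ is the largest set $B\supsetneq B_{i-1}$ maximizing
$$\frac{w(E(B))-w(E(B_{i-1}))}{|B\setminus B_{i-1}|}.$$
The maximum is denoted by $r_i$, and $S_i=B_i\setminus B_{i-1}$ is the $i$-th *layer*. We have $r_1>\dots>r_k$. The vector $r^G$ equals $r_i$ on $S_i$. For integer weights,
$$r_i-r_{i+1}\ \ge\ \frac1{|S_i||S_{i+1}|}\ \ge\ \frac4{n^2}.\tag{1}$$

**Fact 2.1 (Optimal Shares)** *Some $\alpha^*\in\mathcal D(G)$ induces $r^G$. A vector $\alpha\in\mathcal D(G)$ induces $r^G$ if and only if every edge gives positive shares only to its endpoints of minimum load.*

This follows from [9, Corollary 4.4], since the stated condition is first-order optimality for minimizing $\sum_u r(u)^2$. In particular, $w(E(S))\le r^G(S)$ for all $S$, with equality for each $B_i$.

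A vector $r$ *separates* $B$ if $r(u)>r(v)$ for all $u\in B$ and $v\notin B$. A non-empty set $B$ is *stable* for $\alpha$ if the loads separate $B$ and no edge leaving $B$ gives a positive share to its endpoint in $B$.

**Fact 2.2 (Soundness [9, Lemma 4.11])** *A set that is stable for some $\alpha\in\mathcal D(G)$ is one of the $B_i$.*

## 3. ALGORITHMS

Both procedures below are from [9].

### 3.1 The Frank-Wolfe Iteration

The initial vector $\alpha^{(0)}$ splits every non-loop edge evenly. A loop always gives its full weight to its node. Let $r^{(t)}$ be the loads of $\alpha^{(t)}$. Iteration $t\ge1$ forms $\widehat\alpha^{(t)}$ by giving each edge entirely to an endpoint that minimizes $r^{(t-1)}$. It then sets
$$\alpha^{(t)}=(1-\gamma_t)\,\alpha^{(t-1)}+\gamma_t\,\widehat\alpha^{(t)},\qquad \gamma_t=\frac2{t+2}.$$

Let $\widehat r^{(t)}$ be the loads of $\widehat\alpha^{(t)}$. Put $W_t=(t+1)(t+2)/2$ and $X_t=W_t\,(r^{(t)}-r^G)$. Then
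$$W_t\alpha^{(t)}=W_{t-1}\alpha^{(t-1)}+(t+1)\widehat\alpha^{(t)},\qquad X_t=X_{t-1}+(t+1)(\widehat r^{(t)}-r^G).\tag{2}$$

### 3.2 Extracting Stable Subsets

We write CHECK$(\alpha)$ for the subroutines TRYDECOMPOSE and EXTRACTSTABLESUBSETS of [9], run on a copy of $\alpha$.

1. Sort the nodes by non-increasing load, and let $U_j$ consist of the first $j$ nodes. The *candidates* are the non-empty sets $U_j$ at the corners of the upper concave envelope of the points $(j,w(E(U_j)))$, $0\le j\le n$.
2. Process the candidates $B$ in increasing order. Give every edge leaving $B$ entirely to its endpoint outside $B$. If the resulting loads separate $B$, *accept* $B$ and keep the change. Otherwise, undo the change.

By Fact 2.2, only sets $B_i$ can be accepted. We say that CHECK *succeeds* if it accepts all of $B_1,\dots,B_k$.

**Problem Definition** (*Certification Time*). Determine, in the worst case over simple graphs with $n$ nodes, the first $t$ for which CHECK$(\alpha^{(t)})$ succeeds.

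## 4. ANALYSIS

### 4.1 An Invariant Polytope

An antisymmetric function $\varphi:V\times V\to\mathbb R$ *represents* $x\in\mathbb R^V$ if $x(u)=\sum_v\varphi(u,v)$ for all $u$. Let $\Pi$ be the set of vectors that have a representation with $|\varphi|\le1$. This is a centered permutohedron. It is convex and symmetric, and every $x\in\Pi$ satisfies
$$|x(S)|\le|S|\,(n-|S|)\qquad\text{for all }S\subseteq V.\tag{3}$$

**Lemma 4.1 (Downhill Moves)** *Let $b,\sigma\ge0$, let $a\ge b+\sigma/2$, and let $x\in a\Pi$. Obtain $x'$ by moving an amount $z(u,v)\in[0,b]$ from $u$ to $v$, simultaneously for all ordered pairs $(u,v)$. Suppose that $z(u,v)>0$ implies $x(u)\ge x(v)-\sigma$. Then $x'\in a\Pi$.*

PROOF. Among the representations of $x$ with $|\varphi|\le a$, choose one that minimizes $\sum\varphi(u,v)^2$. We claim that
$$\varphi(v,u)>0\quad\Longrightarrow\quad x(v)-x(u)\ge2\varphi(v,u).\tag{4}$$

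Suppose $\varphi(v,u)>0$ and some third node $y$ has $\varphi(u,y)>\varphi(v,y)$. The three numbers $\varphi(v,u)$, $\varphi(u,y)$, $\varphi(y,v)$ then all exceed $-a$, and their sum is positive. Decrease each by the same small amount, maintaining antisymmetry. This preserves $x$ and decreases the sum of squares, a contradiction. Hence $\varphi(v,y)\ge\varphi(u,y)$ for every third node $y$, and summing over $y$ gives (4).

The function $\varphi'(u,v)=\varphi(u,v)-z(u,v)+z(v,u)$ represents $x'$. If $z(u,v)=0$, then $\varphi'(u,v)\ge-a$. If $z(u,v)>0$, then (4) gives $\varphi(v,u)\le\sigma/2$, so $\varphi'(u,v)\ge-\sigma/2-b\ge-a$. By antisymmetry, $|\varphi'|\le a$. □

### 4.2 Rate of Convergence

**Theorem 4.2 (Error of the Loads)** *For all $t\ge0$ we have $X_t\in(t+1)\kappa\Pi$. In particular,*
$$\|r^{(t)}-r^G\|_\infty\le\frac{2\kappa(n-1)}{t+2}.$$

PROOF. Fix $\alpha^*$ as in Fact 2.1. The vector $X_0$ is represented by the function that equals $(\alpha^{(0)}-\alpha^*)^{uv}_u$ on adjacent pairs $(u,v)$ and $0$ elsewhere. So $X_0\in\kappa\Pi$.

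Suppose iteration $t$ gives the edge $e=uv$ to $v$. In (2), this edge moves the amount $(t+1)(\alpha^*)^e_u\le(t+1)\kappa$ from $u$ to $v$. If the amount is positive, then $r^G(u)\le r^G(v)$ by Fact 2.1. The choice of $v$ gives $r^{(t-1)}(u)\ge r^{(t-1)}(v)$. Together these imply $X_{t-1}(u)\ge X_{t-1}(v)$.

By induction, $X_{t-1}\in t\kappa\Pi\subseteq(t+1)\kappa\Pi$. Lemma 4.1 with $a=b=(t+1)\kappa$ and $\sigma=0$ gives $X_t\in(t+1)\kappa\Pi$. The error bound follows from (3) with $|S|=1$. □

The constant $2$ cannot be lowered. Take a star with an odd number $n\ge3$ of nodes. The value $W_tr^{(t)}$ is an integer at the center and a non-integer at the leaves, so there are no ties and all leaves keep equal loads. Let $p_t$ be the load of the center minus that of a leaf, divided by $\gamma_t$. From a positive value, $p_t$ drops by at least $1$, to a value above $-1$. From a negative value it jumps to at least $n-2$. So the error at the center, $\gamma_tp_t(n-1)/n$, is at least $\gamma_t(n-3)$ infinitely often.

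**Corollary 4.3 (Euclidean Error)** *On a simple graph of maximum degree at most $\Delta$, for all $t\ge1$,*
$$\|r^{(t)}-r^G\|_2\le2\sqrt n\,\min\{\Delta/\sqrt t,\ n/t\}.$$

PROOF. The second bound follows from Theorem 4.2. The first is essentially [9, Corollary 4.9], and can be seen as follows. All moves are downhill, so $\langle X_{t-1},\widehat r^{(t)}-r^G\rangle\le0$. Hence $\|X_t\|_2^2\le\|X_{t-1}\|_2^2+(t+1)^2n\Delta^2$, which gives $\|X_t\|_2^2\le(t+1)^3n\Delta^2$. □

### 4.3 Certification of Locally-Dense Subsets

For a set $B=B_i$, the *misplaced weight* $\mu_t$ is the total share that edges leaving $B$ give to nodes of $B$ under $\alpha^{(t)}$. We have $r^{(t)}(B)=w(E(B))+\mu_t$ and $r^G(B)=w(E(B))$. Theorem 4.2 and (3) therefore give
$$W_t\,\mu_t=X_t(B)\le(t+1)\kappa n^2/4.\tag{5}$$
The stability test may put all the misplaced weight on a single node. It can therefore fail even when the loads are accurate.

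**Lemma 4.4 (One Subset)** *Let $1\le i<k$ and $0<g\le\min\{r_i-r_{i+1},\kappa n\}$.*

*(a) If $t\ge\lfloor4\kappa n/g\rfloor$, then $r^{(t)}$ separates $B_i$.*

*(b) If $t\ge8\kappa n^{3/2}/g$, then CHECK$(\alpha^{(t)})$ accepts $B_i$.*

PROOF. Put $B=B_i$ and $\tau=\lfloor4\kappa n/g\rfloor$. For $t\ge\tau$, every load has error less than $g/2$ by Theorem 4.2. This proves (a).

For (b), note that $B$ is a prefix of the sorted order by (a). For $r_{i+1}<\lambda<r_i$, it is the unique maximizer of $r^G(S)-\lambda|S|$, and hence of $w(E(S))-\lambda|S|$. So $B$ is a candidate.

By (a), no iteration after $\tau$ gives an edge leaving $B$ to a node of $B$. From (2) and (5),
$$W_t\mu_t=W_\tau\mu_\tau\le\frac{5\kappa^2n^3}{4g}.$$
Since $W_t\ge32\kappa^2n^3/g^2$, we get $\mu_t<g/4$. Every load also has error less than $g/4$.

Let $C\subsetneq B$ be the last set accepted before $B$, or $C=\emptyset$ if there is none. Consider the loads in the test of $B$.

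- A node outside $B$ has gained at most $\mu_t$, so its load is below $r_{i+1}+g/2$.
- A node of $B\setminus C$ has lost at most $\mu_t$, so its load is above $r_i-g/2$.
- The load of a node of $C$ has not changed since $C$ was accepted. At that time it exceeded the loads on $B\setminus C$, which were at least their values in $r^{(t)}$. So it is also above $r_i-g/2$.

Hence the loads separate $B$, and $B$ is accepted. □

The set $B_k=V$ is always accepted. Taking $g=4/n^2$, as (1) allows, we obtain the upper bound.

**Theorem 4.5 (Certification Time)** *Suppose the weights are integers. Then $r^{(t)}$ separates every $B_i$ for all $t\ge\kappa n^3$, and CHECK$(\alpha^{(t)})$ succeeds for all $t\ge2\kappa n^{7/2}$.*

All misplaced weight dates from the first $\kappa n^3$ iterations and the initialization. One stored copy of $\alpha$ is enough to remove it.

**Theorem 4.6 (Discarding the First Half)** *Suppose the weights are integers and $t\ge\kappa n^3$. Then CHECK succeeds on*
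$$\widetilde\alpha=\frac{W_{2t}\,\alpha^{(2t)}-W_t\,\alpha^{(t)}}{W_{2t}-W_t}.$$

PROOF. By (2), $\widetilde\alpha$ is a convex combination of $\widehat\alpha^{(t+1)},\dots,\widehat\alpha^{(2t)}$. By Theorem 4.5, it has no misplaced weight for any $B_i$.

Its error vector is $(X_{2t}-X_t)/(W_{2t}-W_t)$, and $W_{2t}-W_t=3t(t+1)/2$. By Theorem 4.2, every coordinate of this vector has absolute value less than $2\kappa n/t\le2/n^2$. By (1), the loads separate every $B_i$. As in Lemma 4.4, each $B_i$ is then a candidate. Its test changes no share, so it is accepted. □

### 4.4 Other Greedy Iterations

The experiments of [9] use an asynchronous iteration. We model it as follows. In pass $t$, the edges are visited once each, in any order. Each edge takes its step of size $\gamma_t$ according to the current loads, which are then updated.

**Corollary 4.7 (Asynchronous Iteration)** *If every node has at most $\Delta$ neighbors, every load has error at most $2\kappa(\Delta+1)(n-1)/(t+2)$ after pass $t$.*

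PROOF. Equation (2) still holds. During pass $t$, each load stays within $\gamma_t\kappa\Delta$ of its value in $r^{(t-1)}$. Since $W_{t-1}\gamma_t\le t+1$, the proof of Theorem 4.2 applies with $b=(t+1)\kappa$, $\sigma=2\Delta b$ and $a=(\Delta+1)b$. □

The invariant also extends beyond graphs. Let $\psi:2^V\to\mathbb R$ satisfy $\psi(\emptyset)=0$ and
$$0\le\psi(S+u+v)-\psi(S+u)-\psi(S+v)+\psi(S)\le\kappa$$
for all $S$ and all distinct $u,v\notin S$. For an ordering $\pi$ of $V$, let $b^\pi(v)$ be the marginal value of $v$ with respect to its predecessors. The convex hull of the vectors $b^\pi$ is the base polytope of $\psi$. Its minimum-norm point $r^*$ is a convex combination of vectors $b^\pi$ whose orderings are non-increasing in $r^*$ [10, 11].

**Theorem 4.8 (Supermodular Functions)** *Let $\sigma\ge0$, $L_0=0$ and $L_t=L_{t-1}+b^{\pi_t}$. Suppose $L_{t-1}(u)\ge L_{t-1}(v)-\sigma$ whenever $u$ precedes $v$ in $\pi_t$. Then, for all $t\ge1$,*
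$$\|L_t/t-r^*\|_\infty\le(\kappa+\sigma/2)(n-1)/t.$$

PROOF. Put $Y_t=L_t-tr^*$, and let $\pi$ be non-increasing in $r^*$. Transform $\pi$ into $\pi_t$ by adjacent swaps, swapping each pair at most once. A swap that puts $u$ ahead of $v$ changes the vector of marginals by moving an amount in $[0,\kappa]$ from $u$ to $v$. For this pair, $r^*(u)\le r^*(v)$ and $L_{t-1}(u)\ge L_{t-1}(v)-\sigma$. Hence $Y_{t-1}(u)\ge Y_{t-1}(v)-\sigma$.

Averaging over $\pi$ expresses $Y_t-Y_{t-1}=b^{\pi_t}-r^*$ by moves that Lemma 4.1 allows. By induction, $Y_t\in(\kappa+\sigma/2)\Pi$. □

Greedy++ [5] repeatedly removes a node that minimizes its accumulated load plus its current degree, and adds that degree to the node's load. On a simple graph, the reverse removal order satisfies Theorem 4.8 with $\psi(S)=|E(S)|$ and $\sigma=\Delta$. So Greedy++ reaches Euclidean error $\epsilon$ within $O(\Delta n^{3/2}/\epsilon)$ rounds, compared with $O(mn^2/\epsilon^2)$ in [14].

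Greedy tree packing in an unweighted graph with $m$ edges is the case where $-\psi$ is the graphic rank function, $\kappa=1$ and $\sigma=0$. Here $-r^*$ is the vector of ideal loads [14]. After $t$ trees, every relative load is therefore within $(m-1)/t$ of its ideal value.

## 5. LOWER BOUNDS

Throughout this section, $L_t=W_t\,r^{(t)}$. We describe our graphs using loops, and first show how to remove them.

### 5.1 Removing Loops

Let $H$ have unit non-loop edges and integer loop weights $\ell(v)\ge0$. Let $\deg(v)$ be $\ell(v)$ plus the number of neighbors of $v$, and let $d\ge1$ be an integer upper bound on these degrees.

Partition $V(H)$ into $\lceil|V(H)|/d\rceil$ groups of at most $d$ nodes. For each group, add a clique on $Q=50d$ new nodes. Replace the loop at $v$ by $\ell(v)$ *links* to distinct nodes in the clique of its group. The result is a simple graph $G$ of maximum degree at most $51d$.

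**Lemma 5.1 (Links Act as Loops)** *On $G$, every iteration gives every link to its endpoint in $H$. The cliques together form the first layer of $G$, and $r^G=r^H$ on $V(H)$.*

PROOF. A clique always carries total load at least $Q(Q-1)/2\ge0.49Q^2$, and each of its nodes carries at most $1.02Q$. So at least $Q/5$ of its nodes have load above $Q/5$. A clique node of load at most $Q/5$ therefore receives at least $Q/5$ edges in the next iteration, and its load does not decrease. Any other clique node keeps a load above $Q/15$, because $\gamma_t\le2/3$. The initial clique loads are at least $(Q-1)/2$. Thus clique loads always exceed $Q/15>d$, while loads in $H$ are at most $d$.

For the second statement, split the clique edges evenly, give the links to $H$, and use optimal shares inside $H$. Then apply Fact 2.1. □

For $v\in V(H)$, the number $L_t(v)$ is $\deg(v)/2$ plus an integer. Consequently, *two nodes whose degrees have different parity are never tied*.

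### 5.2 Certification Time

Our example has two stars of almost equal density, joined at their centers. The load of the sparser star's center keeps jumping far above its limit. This repeatedly sends the joining edge the wrong way.

**Theorem 5.2 (Slow Certification)** *There is a constant $c>0$ such that, for every large $n$, some simple graph with $n$ nodes has the following properties under any tie-breaking.*

*(a) CHECK$(\alpha^{(T)})$ fails for every $T\le cn^{7/2}$.*

*(b) For some $t\ge cn^3$, the vector $r^{(t)}$ does not separate $B_2$.*

PROOF. Let $N$ be a large multiple of $4$. The graph $H$ consists of a star $A$ with center $u$ and $N-1$ leaves, a star $A'$ with center $u'$ and $9N-2$ leaves, and the *bridge* $uu'$. Every node except $u'$ has a loop of weight $9$.

Apply Lemma 5.1 with $d=10N$. This adds one clique $K$ and gives $510N-1$ nodes. Choose $N$ as large as possible and pad with isolated nodes, so that $N=\Theta(n)$.

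Give the bridge to $u'$. Let each leaf edge give its center the share $1/N$ in $A$, and the share $9/(9N-1)$ in $A'$. By Fact 2.1, $r^G$ equals $10-1/N$ on $A$ and $10-9/(9N-1)$ on $A'$. Thus $B_1=K$ and $B_2=K\cup A$, and the next gap is
$$g=r_2-r_3=\frac1{N(9N-1)}.$$

Let $f_t=1$ if iteration $t$ gives the bridge to $u$, and $f_t=0$ otherwise. Put $F_t=\sum_{s=1}^t(s+1)f_s$. The share of $u$ in the bridge is then $(F_t+\frac12)/W_t$. Let $M_t$ and $M'_t$ be the means of $L_t$ on $A$ and $A'$. Since the links start evenly split,
$$M_t=W_tr_2+\frac{F_t+\frac12}N-\frac92,\qquad M'_t=W_tr_3-\frac{F_t+\frac12}{9N-1}-\frac92\cdot\frac{9N-2}{9N-1}.$$
Therefore
$$M_t-M'_t\le W_tg+(2F_t+1)/N.\tag{6}$$

*Step 1: the centers oscillate.* The centers have odd degree and the leaves have degree $10$. So no leaf edge is ever tied, and all leaves of one star keep equal loads. For leaves $a\in A$ and $a'\in A'$, put
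$$p_t=\frac{L_t(u)-L_t(a)}{t+1},\qquad p'_t=\frac{L_t(u')-L_t(a')}{t+1}.$$
These numbers are never zero. They start at $p_0=(N-1)/2$ and $p'_0=(9N-11)/2$, and satisfy
$$p_t=\frac t{t+1}\,p_{t-1}+\begin{cases}f_t-1&\text{if }p_{t-1}>0,\\ N-1+f_t&\text{if }p_{t-1}<0,\end{cases}$$
$$p'_t=\frac t{t+1}\,p'_{t-1}+\begin{cases}-9-f_t&\text{if }p'_{t-1}>0,\\ 9N-10-f_t&\text{if }p'_{t-1}<0.\end{cases}$$
By induction, $-1\le p_t\le N$ and $-10\le p'_t\le9N$.

Call $t$ a *peak* if $p'_t\ge4N$. From time $N$ onwards, a positive value of $p'$ drops by between $9$ and $19$ in each iteration. A negative value is followed by a value of at least $9N-21$. So, starting at any time $t\ge N$, we meet a negative value within $N$ iterations, and the next $N/4$ times are peaks. Every interval $[t,t+5N/4]$ with integer $t\ge N$ therefore contains at least $N/4$ peaks.

*Step 2: misplaced weight accumulates.* At a peak $t\le N^3$ we have
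$$L_t(u)-M_t\le N(t+1),\qquad L_t(u')-M'_t\ge3N(t+1),\qquad W_tg\le N(t+1).$$
By (6), $L_t(u)-L_t(u')\le(2F_t+1)/N-N(t+1)$. So at such a peak, either $2F_t+1\ge N^2(t+1)$ or $f_{t+1}=1$.

Let $5N/2\le T\le N^3$. By Step 1, the interval $[2T/5,T-1]$ contains at least $T/20$ peaks. If the first alternative holds at one of them, then $F_T\ge N^2T/5$. Otherwise each of them adds at least $2T/5$ to $F_T$. Since $F$ is non-decreasing, we conclude that
$$F_T\ge\begin{cases}T\min\{T,N^2\}/50&\text{if }5N/2\le T\le N^3,\\ N^5/50&\text{if }T\ge N^3.\end{cases}\tag{7}$$

*Step 3: the test fails.* Suppose CHECK$(\alpha^{(T)})$ succeeds. Then $K$ is accepted before $B_2$ is tested. Let $\widehat L$ be $W_T$ times the loads in the test of $B_2$. Its values are multiples of $\frac12$, and its means on $A$ and $A'$ are $W_Tr_2$ and $W_Tr_3$. Separation therefore requires $W_Tg\ge\frac12$, which forces $T\ge5N/2$.

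We have $\widehat L(a)=L_T(a)+\frac92$ and $\widehat L(u')=L_T(u')+F_T+\frac12$. The lower bounds on $p_T$ and $p'_T$ give
$$L_T(a)\le M_T+(T+1),\qquad L_T(u')\ge M'_T-10(T+1).$$
Using (6), for large $N$ we obtain
$$0<\widehat L(a)-\widehat L(u')\le\frac{T^2}{N^2}+12T-\frac{F_T}2.$$
By (7), the right-hand side is negative throughout $5N/2\le T\le N^{7/2}/20$ when $N$ is large. This proves (a).

For (b), let $s\le N^3$ be the last index with $f_s=1$. By (7), and by (5) applied to $B_2$,
$$N^5/50\le F_s\le(s+1)n^2/4.$$
So $s=\Omega(n^3)$. Since $f_s=1$, we have $r^{(s-1)}(u)\le r^{(s-1)}(u')$. □

### 5.3 Rate of Convergence

Stars have large error because they have large degree. We now show that small oscillations can add up along a path, so that bounded degree does not remove the factor $n$.

**Lemma 5.3 (Caterpillars)** *Let $N\ge1000$ be odd and let $q$ be a positive multiple of $4$. There is a simple graph with $O(qN)$ nodes and maximum degree at most $204q$ such that, under any tie-breaking and for all $T\ge N^2$,*
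$$\|r^{(T)}-r^G\|_2=\Omega\big((qN)^{3/2}/T\big).$$

PROOF. Take a path $1,\dots,N$ and attach a leaf $i'$ to each even node $i$. Replace every node by $q$ copies and every edge by a complete bipartite graph. Give loops of weight $2q$ to the copies of node $1$, weight $q$ to those of the other odd nodes, weight $q/2$ to those of the even nodes, and weight $3q/2$ to those of the leaves. Finally, attach a private pendant node to each copy of an even node. Apply Lemma 5.1 with $d=4q$.

Give each path edge $\{i,i+1\}$ to $i+1$, split the leaf edges evenly, and give each pendant edge to its pendant node. By Fact 2.1, $r^G=2q$ on all copies.

During the run, a pendant node has load at most $1$ and its neighbor has load at least $2$. So the pendant node always receives its edge. Copies of even nodes have odd degree, and all other copies have even degree. Hence no edge between copies is ever tied, and copies of the same node keep equal loads. Let $x_t$ be the common value of $X_t/q$ on the copies of each node. All entries of $x_0$ lie in $[-1,0]$.

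In a given iteration, say that the edge $\{i,i+1\}$ *flips* if it goes to $i$. Let $f_i$ be the indicator of this event, with $f_0=f_N=0$. For even $i$, let $s_i=\frac12$ if the leaf edge goes to $i$, and $s_i=-\frac12$ otherwise. For odd $i$, let $s_i=0$. Iteration $t$ adds
$$(t+1)(f_i-f_{i-1}+s_i)\ \text{ to }x(i),\qquad -(t+1)s_i\ \text{ to }x(i').$$

*Step 1: the error cannot rise steeply along the path.* The difference $x(i)-x(i')$ changes by $(t+1)(f_i-f_{i-1}+2s_i)$. This change has absolute value at most $2(t+1)$, and it is zero or opposite in sign to the difference. So $|x_t(i)-x_t(i')|\le2(t+1)$.

Let *block* $i$ consist of node $i$ and its leaf, if any. Let $\beta_i\in\{1,2\}$ be its size and $M_t(i)$ the mean of $x_t$ on it. Iteration $t$ adds $(t+1)(f_i-f_{i-1})/\beta_i$ to $M(i)$. Put $D_t(i)=M_t(i+1)-M_t(i)$.

If $D_{t-1}(i)>t$, then $x_{t-1}(i+1)>x_{t-1}(i)$, because only one of the two blocks has a leaf. In that case $f_i=1$, and $D(i)$ does not increase. Otherwise $D_t(i)\le t+\frac32(t+1)$. By induction,
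$$D_t(i)\le3(t+1).\tag{8}$$

*Step 2: few flips force a slope.* Call $t$ *quiet* if iterations $t+1$ and $t+2$ have at most $N/1000$ flips in total. Fix a quiet $t$. Call an even node $i$ *good* if no path edge at $i-1$ or $i+1$ flips in those two iterations. At most $N/500$ even nodes are not good.

If $i$ is good, then $x(i-1)$ and $x(i+1)$ do not change from time $t$ to time $t+1$. At both times, $x(i-1)\ge x(i)\ge x(i+1)$. Meanwhile $x(i)$ moves by $(t+2)/2$. Therefore
$$M_t(i-1)-M_t(i+1)\ge(t+1)/2.$$
For every other even $i$, this difference is at least $-6(t+1)$ by (8).

Let $c=(N+1)/2$ and $1\le h\le(N-1)/2$. Sum these bounds between $c-h$ and $c+h$, using (8) for at most two leftover edges. This gives
$$M_t(c-h)-M_t(c+h)\ge(t+1)\Big(\frac{h-1}2-6-\frac{13}2\cdot\frac N{500}\Big)\ge(t+1)\Big(\frac h2-\frac N{50}\Big).$$
Define $\Phi_t=\sum_i(c-i)\beta_iM_t(i)$. Since $\beta_{c-h}=\beta_{c+h}\in\{1,2\}$, every quiet $t$ satisfies
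$$\Phi_t\ge(t+1)\sum_h\Big(\frac{h^2}2-\frac{hN}{25}\Big)=(t+1)(N^3-N)\Big(\frac1{48}-\frac1{200}\Big)\ge\frac{tN^3}{100}.$$

*Step 3: the slope persists.* Iteration $t$ increases $\Phi$ by exactly $(t+1)\sum_if_i$, so $\Phi$ is non-decreasing. Also $|\Phi_0|\le N^2$.

Let $T\ge N^2$. If some $t\in[T/2,T]$ is quiet, then $\Phi_T\ge TN^3/200$. Otherwise, the iterations in $(T/2,T]$ contain at least $T/5$ disjoint consecutive pairs, each with more than $N/1000$ flips. Then $\Phi_T\ge NT^2/10^4-N^2$. In both cases $\Phi_T=\Omega(TN^3)$.

The functional $\Phi_T$ combines at most $2N$ entries of $x_T$, with coefficients of absolute value at most $N/2$. By Cauchy-Schwarz, $\|x_T\|_2=\Omega(TN^{3/2})$. The lemma follows from $\|r^{(T)}-r^G\|_2\ge q^{3/2}\|x_T\|_2/W_T$. □

**Theorem 5.4 (Worst-Case Rate)** *There is a constant $C$ such that the following holds for all $n,\Delta,t\ge C$ and any tie-breaking. Over simple graphs with $n$ nodes and maximum degree at most $\Delta$, the largest value of $\|r^{(t)}-r^G\|_2$ is*
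$$\Theta\big(\sqrt n\,\min\{\Delta/\sqrt t,\ n/t\}\big).$$

PROOF. The upper bound is Corollary 4.3. For the lower bound, choose $q=\Theta(\min\{\Delta,n\})$ and $N=\Theta(\min\{\sqrt t,n/q\})$ as in Lemma 5.3. When $C$ is large, the constants can be chosen so that $204q\le\Delta$, $1000\le N\le\sqrt t$, and the graph of the lemma has at most $n$ nodes. Take $\Theta(n/(qN))$ disjoint copies of it and pad with isolated nodes. The error is
$$\Omega(\sqrt n\cdot qN/t)=\Omega\big(\sqrt n\,\min\{\Delta/\sqrt t,\ n/t\}\big).\qquad\square$$

## 6. CONCLUSION AND FUTURE WORK

On simple graphs, the Frank-Wolfe iteration of [9] needs $\Theta(n^3)$ iterations in the worst case to settle the order of the layers, and $\Theta(n^{7/2})$ to pass the stability test. Averaging over the second half of the run reduces the latter number to $O(n^3)$. All three upper bounds follow from one invariant: the error stays in a permutohedron that shrinks with the step size.

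Several questions remain open. We do not know the worst-case number of iterations needed to certify an $\epsilon$-approximate decomposition in the sense of [9]. We also do not know whether the factor $\Delta$ is necessary for the asynchronous iteration or for Greedy++. Finally, our worst-case bounds do not explain why a few hundred iterations work so well on the graphs tested in [9]. An explanation will have to use structure that the graphs of Section 5 lack.

## 7. REFERENCES

[1] R. L. Adler, B. Kitchens, M. Martens, C. Pugh, M. Shub, and C. Tresser. Convex dynamics and applications. *Ergodic Theory and Dynamical Systems*, 25(2), 2005.

[2] M. Ajtai, J. Aspnes, M. Naor, Y. Rabani, L. J. Schulman, and O. Waarts. Fairness in scheduling. *Journal of Algorithms*, 29(2), 1998.

[3] F. Bach. On the effectiveness of Richardson extrapolation in data science. *SIAM Journal on Mathematics of Data Science*, 3(4), 2021.

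[4] F. Bach, S. Lacoste-Julien, and G. Obozinski. On the equivalence between herding and conditional gradient algorithms. In *ICML*, 2012.

[5] D. Boob, Y. Gao, R. Peng, S. Sawlani, C. E. Tsourakakis, D. Wang, and J. Wang. Flowless: Extracting densest subgraphs without flow computations. In *WWW*, 2020.

[6] C. Chekuri, K. Quanrud, and M. R. Torres. Densest subgraph: Supermodularity, iterative peeling, and flow. In *SODA*, 2022.

[7] L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, and S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. In *FOCS*, 2022.

[8] D. Coppersmith, T. Nowicki, G. Paleologo, C. Tresser, and C. W. Wu. The optimality of the online greedy algorithm in carpool and chairman assignment problems. *ACM Transactions on Algorithms*, 7(3), 2011.

[9] M. Danisch, T-H. H. Chan, and M. Sozio. Large scale density-friendly graph decomposition via convex programming. In *WWW*, 2017.

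[10] J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, 1970.

[11] S. Fujishige. Lexicographically optimal base of a polymatroid with respect to a weight vector. *Mathematics of Operations Research*, 5(2), 1980.

[12] A. Gelfand, Y. Chen, L. van der Maaten, and M. Welling. On herding and the perceptron cycling theorem. In *NIPS*, 2010.

[13] E. Harb, K. Quanrud, and C. Chekuri. Faster and scalable algorithms for densest subgraph and decomposition. In *NeurIPS*, 2022.

[14] E. Harb, K. Quanrud, and C. Chekuri. Convergence to lexicographically optimal base in a (contra)polymatroid and applications to densest subgraph and tree packing. In *ESA*, 2023. arXiv:2305.02987.

[15] T. D. Nguyen and A. Ene. Multiplicative weights update, area convexity and random coordinate descent for densest subgraph problems. In *ICML*, 2024. arXiv:2405.18809.

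[16] N. Tatti and A. Gionis. Density-friendly graph decomposition. In *WWW*, 2015.

[17] M. Thorup. Fully-dynamic min-cut. *Combinatorica*, 27(1), 2007.

[18] E. Wirth, T. Kerdreux, and S. Pokutta. Acceleration of Frank-Wolfe algorithms with open-loop step-sizes. In *AISTATS*, 2023. arXiv:2205.12838.
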